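# Existence of LTL Contracts for Two Finite-State Components Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional proof replaces each component of a system by a contract and derives the system specification from the contracts. We prove that it is undecidable whether such a proof exists when the contracts must be written in linear temporal logic (LTL). This holds for two parallel copies of one fixed deterministic two-state component, and for safety LTL specifications that the system is known to satisfy. We extend the result to LTL with observers built from flip-flops and any class of finite groups. Either the resulting language expresses every ω-regular contract, and then contracts exist for every correct finite-state system, or their existence is undecidable. The same dichotomy holds for serial composition, with one non-deterministic component. As a consequence, the existence of a sequence of two LTL interpolants is undecidable, although the existence of a single one is known to be decidable.

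## 1 Introduction

This paper studies when a correct reactive system can be verified compositionally. We work in the Refinement Calculus of Reactive Systems (RCRS) of Preoteasa, Dragomir and Tripakis [15]. RCRS places symbolic transition systems (STS) and formulas of quantified LTL (QLTL) in one refinement order, where $Q\preceq C$ means that $C$ refines $Q$. Composition preserves refinement, which gives the *precongruence rule*:

$$Q_0\preceq C_0,\quad Q_1\preceq C_1,\quad S\preceq Q_0\parallel Q_1\qquad\Longrightarrow\qquad S\preceq C_0\parallel C_1 .$$

The authors of [15] identify the search for the abstractions $Q_0,Q_1$ as the central task of compositional verification. They leave for future work the question of whether this rule suffices in RCRS.

We examine how the answer depends on the language of the contracts. In QLTL, a contract can reproduce the transition system and quantify its state away. Contracts therefore always exist, but they need not abstract anything. LTL contracts refer only to the ports of a component. Since LTL cannot count [19], suitable LTL contracts may fail to exist, and one would like a tool that either finds them or reports that there are none.

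With finite signal types, such a tool seems within reach. Candidate contracts can be checked automatically, and a single missing contract can be computed by the first-order separation algorithm [7, 13]. We show that no such tool exists for two missing contracts.

The results are as follows.

1. **Undecidability.** Existence of two LTL contracts is complete for the recursively enumerable sets, even for a fixed deterministic system with no feedback (Theorem 1 and Corollary 1).
2. **A dichotomy.** Adding counters, or observers for any class of finite groups, leaves the problem undecidable unless the language becomes as expressive as QLTL (Theorem 2).
3. **Independence from the proof rule.** On our negative instances, any contracts in such a weaker language that hold for the components also hold for finite-state components that violate the specification. Circular assume-guarantee rules therefore do not help (§6.1).
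4. **Serial composition and interpolation.** The dichotomy carries over to serial composition, and existence of LTL interpolation sequences is undecidable (§6.2 and §6.3).

### 1.1 Novel contributions and relation to prior work

The closest earlier results are positive. Henckell [7] and Place and Zeitoun [13] decide first-order separation of regular languages, and [13] also covers infinite words. Van Gool and Steinberg [6] extend the finite-word result to languages determined by a decidable variety of groups. Kurucz, Wolter and Zakharyaschev [10] deduce that Craig interpolant existence is decidable for LTL. We show that these results do not extend to two unknown formulas on different ports.

An undecidability proof needs an unbounded computation, while our constraints contain no recursion. The main new ingredient is a family of nested words, called frames, in which one constraint transports the other to the next nesting level. Two constraints then generate arbitrarily many (Lemma 2). A second construction shows that the constraints can be met, relative to any given finite monoid, once enough levels are available (Lemma 3). We name the levels by the successive configurations of a Turing machine, so that contracts exist exactly when the supply of levels is finite.

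## 2 Preliminaries

**Words and logic.** A *factor* of a word is a contiguous subword. FO denotes first-order logic on words, with the order and letter predicates. On infinite words over a finite alphabet, LTL and FO are effectively equivalent [5, 8], and QLTL defines exactly the ω-regular languages [17].

For finite words, $u\equiv_k v$ means that $u$ and $v$ satisfy the same FO sentences of quantifier rank at most $k$. Over a finite alphabet, $\equiv_k$ has finitely many classes, each defined by a sentence of rank at most $k$. Letter-to-letter maps preserve $\equiv_k$.

**Monoids.** For $L\subseteq A^\omega$, write $u\sim_L v$ if
$$pu\sigma\in L\iff pv\sigma\in L\qquad\text{for all }p\in A^*,\ \sigma\in A^\omega .$$
The monoid $M(L)=A^*/{\sim_L}$ is the transition monoid of the automaton of left quotients of $L$. It is finite when $L$ is ω-regular.

A group $G$ *divides* a monoid $M$ if it is a homomorphic image of a subsemigroup of $M$. We call $L$ *$G$-free* if it is ω-regular and $G$ does not divide $M(L)$. If $L$ is LTL-definable, then $M(L)$ satisfies an identity $m^n=m^{n+1}$. Hence $L$ is $G$-free for every nontrivial $G$.

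**Cascades.** A *flip-flop* is the two-state automaton with inputs set, reset and hold. The *accumulator* of a finite group $H$ has states $H$, inputs $H$ and transition $s'=sa$. A *cascade* is a finite sequence of automata, where the input of each is a function of the external input and the current states of the earlier ones. We use both parts of the Krohn–Rhodes theorem [9]:

- **(KR1)** Every finite deterministic automaton is a homomorphic image of a subautomaton of a cascade of flip-flops and accumulators of finite simple groups.
- **(KR2)** A finite simple group that divides the transition monoid of a cascade divides that of one of its automata.

## 3 Language

### 3.1 Components and Refinement

All signal types in this paper are finite. We need only the guarded components of [15], which are determined by their input-output relations. We therefore identify a component with its set of *behaviors* $C\subseteq\Sigma_{in}^\omega\times\Sigma_{out}^\omega$, viewed also as a language over $\Sigma_{in}\times\Sigma_{out}$.

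An input trace is *legal* if it has an output. A component is *input-receptive* if all input traces are legal. The operations of [15] take the following form.

- $Q\preceq C$ iff every legal input $\sigma$ of $Q$ is legal for $C$ and satisfies $C(\sigma)\subseteq Q(\sigma)$. For input-receptive components this says $C\subseteq Q$.
- $C_0\parallel C_1$ is the product of the two relations.
- $C_0\,;C_1$ is the relational composition, restricted to those inputs on which every output of $C_0$ is legal for $C_1$.

Finite-state STS components are ω-regular. Both compositions effectively preserve ω-regularity, and refinement between ω-regular components is decidable. An *LTL component* is one whose set of behaviors is defined by an LTL formula on its ports.

### 3.2 Contract Languages

**Definition 1 (LTL with observers).** Let $\mathcal G$ be a class of finite groups. A *$\mathcal G$-observer* is a cascade of flip-flops and accumulators of groups in $\mathcal G$, with an initial state, that reads the ports of a component. An $\mathrm{LTL}(\mathcal G)$ component is given by such an observer and an LTL formula on the ports and the observer state. Its behaviors are the port traces that, together with the run of the observer, satisfy the formula.

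The class $\mathcal G$ is *universal* if every finite simple group divides a member of $\mathcal G$.

**Examples.** $\mathrm{LTL}(\emptyset)$ has the expressive power of LTL. The class of cyclic groups gives LTL with arbitrary nested modular counters. It is not universal, since it omits $A_5$. No finite class is universal.

**Lemma 1.** *If $\mathcal G$ is universal, then $\mathrm{LTL}(\mathcal G)$ defines every ω-regular component. If a finite simple group $G$ divides no member of $\mathcal G$, then every $\mathrm{LTL}(\mathcal G)$ component is $G$-free.*

*Proof.* An ω-regular language has a deterministic Muller automaton [11], whose acceptance condition is an LTL property of its run. If a group divides $H$, its accumulator is simulated by that of $H$ after lifting the inputs. The first claim now follows from (KR1).

For the second claim, let $Q$ be given by an observer and a formula $\varphi$. Extend the observer cascade by the automaton of left quotients of $\varphi$. Two words that act identically on the extended cascade are $\sim_Q$-equivalent. Thus $M(Q)$ is a quotient of its transition monoid, which $G$ does not divide by (KR2). ∎

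### 3.3 Decompositions

**Definition 2 (Decomposition).** An *instance* consists of finite-state STS components $C_0,C_1$ and an LTL component $S$ with $S\preceq C_0\parallel C_1$. A *decomposition* is a pair $Q_0,Q_1$ with $Q_0\preceq C_0$, $Q_1\preceq C_1$ and $S\preceq Q_0\parallel Q_1$.

Suppose that $S,C_0,C_1$ are input-receptive, and that we keep $Q_1=C_1$. The conditions on $Q_0$ become $C_0\subseteq Q_0\subseteq E$. Here $E$ is the effectively ω-regular set of behaviors that satisfy $S$ together with every behavior of $C_1$. Whether an LTL component $Q_0$ exists is then decidable by [13]. Our main theorem concerns two unknown contracts.

Fix a deterministic Turing machine $U$, with one right-infinite tape, whose halting problem is complete for the recursively enumerable sets.

**Theorem 1.** *Let $G$ be a nontrivial finite group. There is a deterministic input-receptive STS component $\mathtt{Check}$ with $|G|$ states, and a computable map from inputs $\iota$ of $U$ to input-receptive safety LTL components $S_\iota\preceq\mathtt{Check}\parallel\mathtt{Check}$, with the following properties.*

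1. *If $U$ halts on $\iota$, there is an input-receptive LTL component $Q$ with $Q\preceq\mathtt{Check}$ and $S_\iota\preceq Q\parallel Q$.*
2. *If $U$ does not halt on $\iota$, there is no decomposition into $G$-free components. Moreover, for all $G$-free $Q_0,Q_1\supseteq\mathtt{Check}$, there are deterministic input-receptive finite-state components $D_0\subseteq Q_0$ and $D_1\subseteq Q_1$ with $S_\iota\not\preceq D_0\parallel D_1$.*

The proof occupies §4 and §5, where $G$ is fixed.

## 4 Frames

### 4.1 Levels, Tours, and Frames

Let $K=\{\langle,\rangle\}\cup(G\times G)$. The infinite alphabet $\Lambda$ has a letter $\kappa_j$ for every *kind* $\kappa\in K$ and every *level* $j\in\mathbb N\cup\{\infty\}$. We use two letter-to-letter maps, both of which preserve kinds and fix the level $\infty$:

- ${\uparrow}$ sends each finite level $j$ to $j+1$;
- ${\downarrow}$ sends level $0$ to $\infty$, and each finite level $j\ge1$ to $j-1$.

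In particular, ${\downarrow}{\uparrow}w=w$.

Put $B=2|G|+1$. For a nonempty word $a_1\cdots a_m$ over the set $G$, let $s_i$ be the product of its first $i$ letters, with $s_0=1$. An index $i\ge1$ is a *return* if $s_i=1$. The word is a *tour* if $m$ is a return and any $B$ consecutive indices include a return.

**Definition 3 (Frame).** The *body* with tour $a_1\cdots a_m$ and *cells* $w_1,\dots,w_m\in\Lambda^*$ is the word
$$({\uparrow}w_1)\,(s_0,s_1)_0\;({\uparrow}w_2)\,(s_1,s_2)_0\;\cdots\;({\uparrow}w_m)\,(s_{m-1},s_m)_0 .$$
A *frame* is a word $\langle_0\,b\,\rangle_0$, where $b$ is a body. A word *contains* a frame if it has that frame as a factor. The *children* of a frame are the frames contained in its cells. A frame is *full* if each of its cells contains a frame.

The cell $w_i$ is a *return cell* if $i$ is a return. We write $\mathrm{body}_\tau(u,v)$ for the body with tour $\tau$ whose return cells are all $u$ and whose other cells are all $v$.

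A concatenation of bodies is a body. Distinct occurrences of frames in a word are disjoint, since a frame has brackets of level $0$ only at its ends.

**Example.** For $G=\{1,a\}$, the word $aa$ is a tour, and
$$\mathrm{body}_{aa}(u,v)=({\uparrow}v)\,(1,a)_0\,({\uparrow}u)\,(a,1)_0 .$$

### 4.2 Solid Frames Need Many Levels

**Definition 4 (Good and solid frames).** A frame is *$k$-good* if it has cells $u,v$ such that $u$ contains a frame and ${\downarrow}u\equiv_k v$. It is *$k$-solid* if it and all its children are $k$-good.

**Lemma 2.** *There is a constant $c$, depending only on $G$, such that for every $n$, every $cn$-solid frame has a letter of level $n$.*

*Proof.* Consider the property "every frame contained in this word is $k$-good". Over any finite subalphabet of $\Lambda$, it is defined by a sentence of rank at most $k+c$, with $c$ independent of $k$ and of the subalphabet. Indeed, formulas of bounded rank express that two positions delimit a frame, that two positions delimit a cell of it, and that this cell contains a frame. The condition ${\downarrow}u\equiv_k v$ is a finite disjunction over the $\equiv_k$-classes. Each disjunct consists of two sentences of rank at most $k$, with letters renamed, relativized to the two cells.

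We argue by induction on $n$. The case $n=0$ is clear. Put $k=cn$, and let $f$ be $(k+c)$-solid. Choose cells $u,v$ of $f$ such that $u$ contains a frame $g$ and ${\downarrow}u\equiv_{k+c}v$.

Every frame contained in $v$ is a child of $f$, and so is $k$-good. By the first paragraph, every frame contained in ${\downarrow}u$ is $k$-good too.

The frame $g$ is $k$-good because it is a child of $f$. If $d$ is a child of $g$, then ${\uparrow}d$ is a factor of $g$, and hence of $u$. So $d$ is a factor of ${\downarrow}u$ and is $k$-good. Thus $g$ is $k$-solid and, by induction, has a letter of level $n$. Since ${\uparrow}g$ is a factor of $f$, the frame $f$ has a letter of level $n+1$. ∎

### 4.3 Frames That a Finite Monoid Cannot Distinguish

Suppose that a tour $\tau_w$ has been chosen for each $w\in\Lambda^*$. Call a frame *flexible* if it is full and has the form
$$\langle_0\;b\;\mathrm{body}_{\tau_w}(w,{\downarrow}w)\;b'\;\rangle_0$$
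for some $w$, where each of $b,b'$ is a body or is empty.

**Lemma 3.** *For every finite monoid $M$ and every choice of the tours $\tau_w$, there are frames $f,g$ such that:*

1. *$\alpha(f)=\alpha(g)$ for every morphism $\alpha:\Lambda^*\to M$;*
2. *for every tour $\tau$, the frame $\langle_0\,\mathrm{body}_\tau(g,{\downarrow}f)\,\rangle_0$ is full, its children are flexible, and its finite levels are at most $|M|+4$.*

*Proof.* Call a word *tidy* if it is a concatenation of letters of level $\infty$ and of one or more flexible frames, in any order. Every frame contained in a tidy word is flexible. If all cells of a frame $f$ are tidy, then ${\downarrow}f$ is tidy, since it consists of those cells and of letters of level $\infty$.

We construct frames $f_n,g_n$ such that all cells of $f_n$ are tidy, $g_n$ is flexible, and all their finite levels are at most $n+3$.

Let $d$ be a frame with empty cells, and let $d'$ be a frame whose cells are all $d$. Put
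$$g_0=\langle_0\,\mathrm{body}_{\tau_{d'}}(d',{\downarrow}d')\,\rangle_0 .$$
Both $d'$ and ${\downarrow}d'$ contain a frame, so $g_0$ is flexible. Let $f_0$ be a frame whose cells are all $g_0$.

Choose $N\ge1$ such that $m^N$ is idempotent for every $m\in M$. Given $f_n$ and $g_n$, put
$$X=\mathrm{body}_{\tau_{f_n}}(f_n,{\downarrow}f_n),\qquad Y=\mathrm{body}_{\tau_{f_n}}(g_n,{\downarrow}f_n),$$
$$f_{n+1}=\langle_0\,Y^N\,\rangle_0,\qquad g_{n+1}=\langle_0\,(Y^NXY^N)^N\,\rangle_0 .$$
Each cell of $f_{n+1}$ is $g_n$ or ${\downarrow}f_n$, and both are tidy. The frame $g_{n+1}$ is full, and the occurrence of $X$ makes it flexible. Levels increase by at most one.

Take $f=f_{|M|}$ and $g=g_{|M|}$. Part 2 holds because $g$ and ${\downarrow}f$ are tidy.

For part 1, let $\mathrm{depth}(m)$ be the largest $r$ for which there are principal two-sided ideals $J_0\supsetneq\cdots\supsetneq J_r\supseteq MmM$. Then $\mathrm{depth}(m)<|M|$, and $\mathrm{depth}(pmq)\ge\mathrm{depth}(m)$. It suffices to prove, for every morphism $\alpha$, that
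$$\alpha(f_n)\ne\alpha(g_n)\quad\Longrightarrow\quad\mathrm{depth}(\alpha(g_n))\ge n. \tag{1}$$

This is trivial for $n=0$. Suppose $\alpha(f_{n+1})\ne\alpha(g_{n+1})$, and put $e=\alpha(Y)^N$ and $h=e\,\alpha(X)\,e$. Then $e$ is idempotent and $h^N\ne e$.

If $\alpha({\uparrow}f_n)=\alpha({\uparrow}g_n)$, then $\alpha(X)=\alpha(Y)$, which gives $h^N=e$. So these two values differ, and (1) for the morphism $\alpha\circ{\uparrow}$ gives $\mathrm{depth}(\alpha({\uparrow}g_n))\ge n$. Every tour has a return, so ${\uparrow}g_n$ is a factor of $Y$. Hence $\mathrm{depth}(e)\ge n$.

Suppose $MhM=MeM$, say $e=phq$. Then $e=(epe)\,h\,(eqe)$ in the finite monoid $eMe$, whose identity is $e$. In a finite monoid every factor of the identity is invertible. So $h^N$ is an invertible idempotent of $eMe$, and $h^N=e$, a contradiction.

Therefore $MhM\subsetneq MeM$, and $\mathrm{depth}(\alpha(g_{n+1}))\ge\mathrm{depth}(h)\ge n+1$. This proves (1). ∎

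The tours $\tau_w$ will be supplied by the next lemma. Here $G^+$ denotes the free semigroup on the set $G$.

**Lemma 4.** *Let $\beta:G^+\to M$ be a semigroup morphism to a finite monoid that $G$ does not divide. There are a tour $\tau$ and a word $\tau'\in G^+$ such that $\beta(\tau)=\beta(\tau')$ and the product of $\tau'$ is not $1$.*

*Proof.* Choose a word $\gamma$ of length $|G|$ and product $1$ whose nonempty prefixes have pairwise distinct products. Let $W=\{\gamma a\mid a\in G\}^+$. The product map $W\to G$ is onto. It cannot factor through $\beta$, since $G$ would then divide $M$. Hence some $\rho,\rho'\in W$ have the same image under $\beta$ and different products.

Let $a$ be the inverse of the product of $\rho$, and put $\tau=\rho\gamma a$ and $\tau'=\rho'\gamma a$. The product of $\tau$ is $1$, and that of $\tau'$ is not. Any $B$ consecutive letters of $\tau$ include a complete copy of $\gamma$. Along this copy the partial products take every value in $G$, including $1$. Thus $\tau$ is a tour. ∎

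## 5 Reduction from the Halting Problem

### 5.1 Levels as Configurations

Let $\Gamma$ be a two-track alphabet. The first track holds a configuration of $U$, with the state attached to the scanned symbol. The second holds a list of transitions of $U$, followed by blanks. The letter $\square$ is blank on both tracks.

For words $p,q\in\Gamma^+$ of this form and of equal length, write $\mathrm{Step}(p,q)$ if some transition $t$ turns the configuration of $p$ into that of $q$, and the list of $q$ is the list of $p$ followed by $t$. This relation is FO-definable, and each letter of $q$ is FO-definable from $p$. The word $q$ also determines $p$, because its last transition can be undone. This is Bennett's use of a history track [2].

Fix the input $\iota$. Let $P_j\subseteq\Gamma^+$ consist of the words that record the configuration and history after $j$ steps on $\iota$, with any amount of padding. If $U$ stops before step $j$, let $P_j=\emptyset$. These sets are pairwise disjoint. Each nonempty one has the form $p\,\square^*$ and so is FO-definable. Moreover,
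$$\mathrm{Step}(p,q)\quad\Longrightarrow\quad(p\in P_j\iff q\in P_{j+1}). \tag{2}$$
The *level* of $p\in\Gamma^*$ is $j$ if $p\in P_j$, and is $\infty$ if there is no such $j$.

A *token* is a word $p\kappa$, with *payload* $p\in\Gamma^+$ and *tag* $\kappa\in K$. For $w\in(\Gamma\cup K)^*$, the *decoding* $\delta(w)\in\Lambda^*$ has one letter $\kappa_j$ for each tag $\kappa$ in $w$. Here $j$ is the level of the maximal $\Gamma$-word immediately before that tag. Letters after the last tag are ignored.

### 5.2 The Component and the Specification

Let $\Sigma$ be the disjoint union of $\Gamma$, $K$ and the set of *control letters* $G\cup\{\mathtt{open},\mathtt{close}\}$. This alphabet does not depend on $\iota$.

The component $\mathtt{Check}$ has input $x:\Sigma$, a state $s:G$ initialized to $1$, and a Boolean *alarm* output $o$:
$$o=(x=\mathtt{close}\wedge s=1),\qquad s'=\begin{cases}1&\text{if }x=\mathtt{open},\\ sx&\text{if }x\in G,\\ s&\text{otherwise.}\end{cases}$$
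A finite word is *silent* if $\mathtt{Check}$ raises no alarm on it.

A *witness* is a concatenation $Z$ of tokens such that $\delta(Z)$ is a full frame whose children are all full. An *$n$-frame* of $Z$ is a sequence of consecutive tokens that decodes to ${\uparrow}^nf$ for some frame $f$. The only $0$-frame is $Z$ itself. The $1$-frames correspond to the occurrences of children of $\delta(Z)$.

**Definition 5 (Views).** For $n\in\{0,1\}$, the *$n$-view* of a witness $Z$ is obtained by making two changes in every $n$-frame.

1. Each tag of level $n$ is replaced by a control letter: $\langle$ by $\mathtt{open}$, $\rangle$ by $\mathtt{close}$, and $(s,s')$ by $s^{-1}s'$.
2. In each return cell, each payload $q$ is replaced by a word $p$ of the same length. If $q\in P_{n+1}\cup\square^+$, then $p\in\square^+$. Otherwise $p$ is the word with $\mathrm{Step}(p,q)$. If there is no such word, the view is undefined.

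Let $R$ be the set of pairs $(x_0,x_1)$ that are the $0$-view and the $1$-view of a common witness.

By (2), an $n$-frame with tour $a_1\cdots a_m$ and cells $w_1,\dots,w_m$ appears in the $n$-view as
$$p\;\mathtt{open}\;V_1\,a_1\,V_2\,a_2\cdots V_m\,a_m\;p'\;\mathtt{close}, \tag{3}$$
where $p$, $p'$ and the $V_i$ have no control letters, and
$$\delta(V_i)=\begin{cases}{\uparrow}^{n+1}{\downarrow}w_i&\text{if }i\text{ is a return},\\ {\uparrow}^{n+1}w_i&\text{otherwise.}\end{cases} \tag{4}$$

**Lemma 5.** *As a language over $\Sigma\times\Sigma$, the relation $R$ is defined by an FO sentence computable from $\iota$.*

*Proof.* The ternary relation "$Z$ is a witness with views $x_0,x_1$" is FO-definable. It refers only to $\mathrm{Step}$ and to frames of levels $0$, $1$ and $2$. The required sets $P_0,P_1,P_2$ are found by running $U$ for two steps. The conditions on tours are first-order because the tags of $Z$ record the partial products.

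We eliminate $Z$ by defining its letters from $(x_0,x_1)$. At a tag position, at most one view shows a control letter, so the original tag can be read from the other.

A payload lies in a return cell of an $n$-frame exactly when two conditions hold. Its own tag is not a control letter in $x_n$, and the next control letter of $x_n$ replaces a tag of the form $(s,1)$. Both conditions are first-order. If they fail for some $n$, the payload can be read from $x_n$.

Otherwise the payload lies in return cells of both a $0$-frame and a $1$-frame, so its level is not $1$. Let $p$ be its replacement in $x_0$. The original payload is blank if $p$ is blank, and is the $\mathrm{Step}$-successor of $p$ if not. Its letters are again FO-definable.

Substitute these definitions for the letter predicates of $Z$ in the ternary sentence, and require that they assign exactly one letter to each position. The result defines $R$. ∎

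The specification $S_\iota$ has two inputs of type $\Sigma$ and two alarm outputs. It states:

> For every time $t$, if the input prefix up to $t$ belongs to $R$, then one of the two alarms is raised at or before $t$.

This is a safety property, and it is input-receptive. By Lemma 5 it has an LTL definition computable from $\iota$. Since a tour has product $1$, a word with a factor of the form (3) is not silent. Hence $S_\iota\preceq\mathtt{Check}\parallel\mathtt{Check}$.

Both views have such a factor, so either copy of $\mathtt{Check}$ enforces $S_\iota$ by itself. Either copy alone could thus be replaced by the contract *true*. The difficulty lies in replacing both.

### 5.3 The Halting Case

**Lemma 6.** *There is a constant $c'$, depending only on $G$, with the following property. Suppose that $x$ has a factor of the form (3), where $a_1\cdots a_m$ is a tour, and that $x\equiv_{k+c'}x'$ for a silent word $x'$. Then $V_i\equiv_kV_j$ for some return $i$ and some non-return $j$.*

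*Proof.* Suppose not. Then some sentence $\theta$ of rank at most $k$ holds in $V_i$ exactly when $i$ is a return. In any word over $\Sigma$, call an occurrence of a letter of $G$ *marked* if the maximal control-free factor immediately before it satisfies $\theta$.

Let $\psi$ say that there is an $\mathtt{open}$ and a later $\mathtt{close}$, with neither letter between them, such that the sequence of $G$-letters between them has three properties:

- it is nonempty, and its last letter is marked;
- any $B$ consecutive letters include a marked one;
- cutting it after each marked letter produces pieces of product $1$.

The pieces have length at most $B$, so $\psi$ can be written with rank at most $k+c'$. The word $x$ satisfies $\psi$, and hence so does $x'$. But $\mathtt{Check}$ raises an alarm on every word satisfying $\psi$, a contradiction. ∎

**Lemma 7.** *If $U$ halts on $\iota$, there is an FO-definable set $I\subseteq\Sigma^*$ that contains all silent words and satisfies $R\cap(I\times I)=\emptyset$.*

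*Proof.* Suppose that $U$ halts after $T$ steps. Only $P_0,\dots,P_T$ are nonempty, so the letters of $\delta(w)$ are defined in $w$ by finitely many FO formulas. Hence there is an $r$ such that $w\equiv_{k+r}w'$ implies $\delta(w)\equiv_k\delta(w')$ for all $k$.

Put $k=c(T+1)$. Let $I$ consist of the words that are $\equiv_{k+r+c'}$-equivalent to a silent word. Suppose that both views of a witness $Z$ belong to $I$.

Consider any $n$-frame of $Z$, with $n\in\{0,1\}$. Lemma 6 gives a return $i$ and a non-return $j$ with $V_i\equiv_{k+r}V_j$. Decoding, and applying ${\downarrow}^{n+1}$ to (4), gives ${\downarrow}w_i\equiv_kw_j$. The cell $w_i$ contains a frame, by fullness.

Thus $\delta(Z)$ and all its children are $k$-good. By Lemma 2, $\delta(Z)$ has a letter of level $T+1$. This is impossible because $P_{T+1}=\emptyset$. ∎

*Proof of Theorem 1(1).* Let $Q$ say that, for every time $t$, if no alarm has been raised up to $t$, then the input prefix up to $t$ belongs to $I$. This is an input-receptive LTL component. Since $I$ contains all silent words, $Q\preceq\mathtt{Check}$. Since $R\cap(I\times I)=\emptyset$, we have $S_\iota\preceq Q\parallel Q$. ∎

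### 5.4 The Non-Halting Case

**Lemma 8.** *For $n\in\{0,1\}$, let $\alpha_n:\Sigma^*\to M_n$ be a morphism to a finite monoid that $G$ does not divide. Suppose that $U$ runs for at least $|M_0|+4$ steps on $\iota$. Then there is $(x_0,x_1)\in R$ such that, for each $n$, every prefix of $x_n$ has the same image under $\alpha_n$ as some silent word.*

*Proof.* For $j\le|M_0|+4$, choose $p_j\in P_j$, all of one length $\ell$, with consecutive words related by $\mathrm{Step}$. Put $p_j=\square^\ell$ for all other $j$, including $\infty$. Define the morphism $\mathrm{enc}:\Lambda^*\to\Sigma^*$ by $\mathrm{enc}(\kappa_j)=p_j\kappa$.

For $n\in\{0,1\}$ and $w\in\Lambda^*$, define a morphism $\eta_{n,w}:G^+\to\Sigma^+$ by
$$\eta_{n,w}(a)=\mathrm{enc}({\uparrow}^{n+1}{\downarrow}w)\;p_n\;a .$$
Lemma 4, applied to $\alpha_n\circ\eta_{n,w}$, gives a tour $\tau_{n,w}$ and a word $\tau'_{n,w}$ of product different from $1$ such that
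$$\alpha_n(\eta_{n,w}(\tau_{n,w}))=\alpha_n(\eta_{n,w}(\tau'_{n,w})). \tag{5}$$

Apply Lemma 3 with $M=M_0$ and $\tau_w=\tau_{1,w}$, obtaining frames $f$ and $g$. Put
$$z=\langle_0\,\mathrm{body}_{\tau_{0,f}}(g,{\downarrow}f)\,\rangle_0,\qquad Z=\mathrm{enc}(z).$$
The finite levels of $z$ are at most $|M_0|+4$, so $\delta(Z)=z$. Flexible frames are full, so $Z$ is a witness. Both views $x_0,x_1$ are defined, since each payload $p_j$ that is changed becomes $p_{j-1}$ or $p_\infty$.

We claim that, in $x_n$, the factor between any $\mathtt{open}$ and the next $\mathtt{close}$ has a *replacement*. By this we mean a word with the same image under $\alpha_n$, without $\mathtt{open}$ or $\mathtt{close}$, whose $G$-letters have product different from $1$.

For $n=0$ there is one such factor. It is obtained from $\eta_{0,f}(\tau_{0,f})$ by writing $\mathrm{enc}({\uparrow}{\downarrow}g)$ in place of $\mathrm{enc}({\uparrow}{\downarrow}f)$ at each return. These two words have the same image, by Lemma 3(1) applied to $\alpha_0\circ\mathrm{enc}\circ{\uparrow}\circ{\downarrow}$. By (5), $\eta_{0,f}(\tau'_{0,f})$ is a replacement.

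For $n=1$, each such factor comes from a flexible child
$$\langle_0\;b\;\mathrm{body}_{\tau_{1,w}}(w,{\downarrow}w)\;b'\;\rangle_0 .$$
The middle body appears in the view exactly as $\eta_{1,w}(\tau_{1,w})$. Substitute $\eta_{1,w}(\tau'_{1,w})$ for it. The image is unchanged by (5). Each of $b$ and $b'$ contributes product $1$, so the total product is no longer $1$. This proves the claim.

Given a prefix of $x_n$, perform these replacements before every $\mathtt{close}$ that occurs in it. The result is silent and has the same image. ∎

*Proof of Theorem 1(2).* Let $Q_0,Q_1\supseteq\mathtt{Check}$ be $G$-free. Write $0$ for the absence of an alarm, and let $\alpha_n(w)$ be the class of $(w,0^{|w|})$ in $M(Q_n)$. Take $(x_0,x_1)$ from Lemma 8. For each prefix $u$ of $x_n$, fix a silent word $u'$ with $\alpha_n(u')=\alpha_n(u)$.

The component $D_n$ raises no alarm as long as its input, including the current letter, is a prefix of $x_n$. At the first letter where this fails, let $u$ be the input read before that letter. From this letter onward, $D_n$ behaves as $\mathtt{Check}$ does after reading $u'$. It is deterministic, input-receptive and finite-state.

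Every behavior of $D_n$ has the form $(u,0^{|u|})\sigma$, where $(u',0^{|u'|})\sigma$ is a behavior of $\mathtt{Check}$. The latter belongs to $Q_n$, so the former does too. Thus $D_n\subseteq Q_n$. On inputs that begin with $(x_0,x_1)$, neither $D_0$ nor $D_1$ raises an alarm during this prefix. Hence $S_\iota\not\preceq D_0\parallel D_1$.

Finally, suppose that $Q_0,Q_1$ is a $G$-free decomposition. Since $S_\iota$ is input-receptive, so are both $Q_n$, and therefore $Q_n\supseteq\mathtt{Check}$. For the components just constructed we get $S_\iota\preceq Q_0\parallel Q_1\preceq D_0\parallel D_1$, a contradiction. ∎

## 6 Consequences for Compositional Reasoning

### 6.1 A Dichotomy for Contract Languages

**Theorem 2.** *Let $\mathcal G$ be any class of finite groups.*

1. *If $\mathcal G$ is universal, every instance has a decomposition in $\mathrm{LTL}(\mathcal G)$.*
2. *Otherwise, existence of a decomposition in $\mathrm{LTL}(\mathcal G)$ is undecidable. This holds even when $C_0=C_1$ is a fixed deterministic input-receptive component and $S$ is a safety property.*

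*Proof.* In the first case, Lemma 1 lets us take $Q_n=C_n$. In the second, choose a finite simple group $G$ that divides no member of $\mathcal G$. The language $\mathrm{LTL}(\mathcal G)$ contains LTL, and all its components are $G$-free. By Theorem 1, the instance $(\mathtt{Check},\mathtt{Check},S_\iota)$ has a decomposition in it exactly when $U$ halts on $\iota$. ∎

**Corollary 1.** *For two parallel copies of a fixed deterministic two-state component, existence of an LTL decomposition is complete for the recursively enumerable sets. The size of a smallest LTL decomposition, when one exists, has no computable bound in the size of $S$.*

*Proof.* Hardness is Theorem 1 with $|G|=2$. Candidate decompositions can be enumerated and checked. A computable size bound would make this search finite. ∎

A different proof rule cannot handle the negative instances. Consider a proof of $S_\iota$ that uses only finitely many $\mathrm{LTL}(\mathcal G)$ properties of the behaviors of each component. These may include assume-guarantee implications, combined circularly or otherwise. Let $Q_n$ be the conjunction of the properties used for component $n$, which is again in $\mathrm{LTL}(\mathcal G)$. The same proof then applies to the components $D_0,D_1$ of Theorem 1(2), for which its conclusion is false.

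### 6.2 Serial Composition

**Corollary 2.** *The dichotomy of Theorem 2 also holds with serial composition in Definition 2. In the undecidable case, $C_0$ and $C_1$ can be taken fixed and input-receptive, with $C_0$ deterministic and $C_1$ non-deterministic.*

*Proof.* The universal case is unchanged. Otherwise choose $G$ as before, and let $C_0=\mathtt{Check}$. The component $C_1$ reads the alarm of $C_0$ and copies it to an output. It also outputs an arbitrary trace over $\Sigma$, together with the alarm that $\mathtt{Check}$ produces on this trace. Let $S'_\iota$ be given by the formula of $S_\iota$, with the second $\Sigma$-port now an output. It is input-receptive, and $S'_\iota\preceq C_0\,;C_1$.

If $U$ halts, take $Q_0=Q$ from Theorem 1(1). Let $Q_1$ say that the incoming alarm is copied and that the other two outputs satisfy $Q$. This is a decomposition.

Suppose that $U$ does not halt and that $Q_0,Q_1$ is a $G$-free decomposition. Then $Q_0$ is input-receptive, contains $\mathtt{Check}$, and has only outputs that are legal for $Q_1$. One such output is $0^\omega$. So $Q_1$ contains all behaviors of $C_1$ on input $0^\omega$.

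Let $\alpha_n(w)$ be the class in $M(Q_n)$ of the word that carries $w$ on the $\Sigma$-port and $0$ on all Boolean ports. Take $(x_0,x_1)$ from Lemma 8. A silent word followed by $\square^\omega$ never causes an alarm. Hence $Q_n$ has a behavior with $x_n\square^\omega$ on its $\Sigma$-port and $0^\omega$ on all other ports. These two behaviors compose and violate $S'_\iota$, a contradiction. ∎

### 6.3 Interpolation Sequences

**Corollary 3.** *The following problem is undecidable. Given LTL formulas $\psi_1(s,x)$, $\psi_2(x,y)$ and $\psi_3(y,t)$ over finite types whose conjunction is unsatisfiable, are there LTL formulas $\chi_1(x)$ and $\chi_2(y)$ such that*
$$\psi_1\models\chi_1,\qquad\chi_1\wedge\psi_2\models\chi_2,\qquad\chi_2\wedge\psi_3\models\mathit{false}\,?$$

*Proof.* Take $|G|=2$. Let $\psi_1$ say that $s$ is the state sequence of $\mathtt{Check}$ on $x$ and that no alarm occurs. Let $\psi_3$ say the same of $t$ and $y$. Let $\psi_2$ say that some prefix of $(x,y)$ belongs to $R$. Their conjunction is unsatisfiable.

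If $U$ halts, let $\chi_1(x)$ say that all prefixes of $x$ belong to the set $I$ of Lemma 7, and put $\chi_2(y)=\neg\chi_1(y)$. All three entailments hold.

Suppose that $U$ does not halt and that $\chi_1,\chi_2$ exist. Apply Lemma 8 to the quotient morphisms onto $M(\chi_1)$ and $M(\chi_2)$. For every silent word $u$, the trace $u\square^\omega$ satisfies $\chi_1$ and falsifies $\chi_2$. Hence $x_0\square^\omega$ satisfies $\chi_1$, and $x_1\square^\omega$ falsifies $\chi_2$. This pair satisfies $\psi_2$, contradicting the second entailment. ∎

## 7 Related Work

Namjoshi and Trefler [12] study the completeness of compositional proof rules, and Cobleigh, Giannakopoulou and Păsăreanu [4] learn intermediate assumptions in the form of finite automata. Our obstruction comes from the contract language. It disappears when contracts may be arbitrary automata, and it persists under any rule when they must be LTL formulas on the ports.

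Interpolation sequences are a standard tool in program verification. In logics with Craig interpolation they can be computed one interpolant at a time [16]. Corollary 3 shows that, for LTL, even an algorithm for single interpolants [10] does not lead to one for sequences. Wolter and Zakharyaschev [20] prove single-interpolant existence undecidable for other decidable logics, including two-variable logic with two equivalence relations.

Barceló, Figueira and Morvan [1] prove that separating automatic relations by a union of two products of regular languages is undecidable. They also use reversible machines, and they observe that the case of one product is decidable. Lemmas 7 and 8 concern one product, whose factors must be first-order definable.

The algebraic treatment of logics with modular counting goes back to [3, 18]. Inserting a word between long powers of another, as in $Y^NXY^N$, is a familiar device in the study of quantifier alternation [14]. The transport of constraints between levels was suggested by the way in which two generators of Thompson's group $F$ produce its infinite generating sequence by conjugation.

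## 8 Conclusion

We have shown that it is undecidable whether a correct system of two finite-state components can be verified through LTL contracts. Among the languages $\mathrm{LTL}(\mathcal G)$, the problem is decidable only for those with the full expressive power of QLTL over finite types.

Several questions remain open:

- Is existence of decompositions decidable for fragments of LTL, such as those of bounded quantifier alternation?
- Does Corollary 2 hold when both components are deterministic?
- Is existence of a single LTL contract decidable when the specification and the contract may be non-input-receptive?
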